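\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{THM}{Theorem}[section]
\newtheorem{LEM}[THM]{Lemma}
\newtheorem{PROP}[THM]{Proposition}
\newtheorem{COR}[THM]{Corollary}
\theoremstyle{definition}
\newtheorem{ASSU}[THM]{Assumption}
\newtheorem{REM}[THM]{Remark}
\newtheorem{EXA}[THM]{Example}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ol}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\ep}{\varepsilon}

\begin{document}

\begin{center}
{\large\bf CONVERGENCE FORMULAS FOR THE LEVEL-INCREMENT TRUNCATION
OF MARKOV-MODULATED JACKSON NETWORKS WITH A BATCH ARRIVAL STREAM}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
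\end{center}

\begin{abstract}
We study level-increment (LI) truncation for a class of M/G/1-type Markov chains with infinitely many phases: stable Markov-modulated Jackson networks in which one station receives batches of unbounded size and finite mean. The truncation caps the batch size at $N$. With no condition on the tail, we prove that the relative error of each stationary probability is asymptotic to $\delta_N=\max_i(\rho_i-\rho_i^{(N)})/(1-\rho_i)$, where $\rho_i$ and $\rho_i^{(N)}$ are the loads before and after truncation. We then study the total-variation error in networks with a single bottleneck and no critical station. If a large batch overloads no other station, this error is of order $\delta_N$. Otherwise we find its exact asymptotics, with explicit constants, for all batch sizes with finite variance or a regularly varying tail. Its ratio to $\delta_N$ then tends to a constant larger than $2$ for Pareto batches, grows like $N^{\min(\beta,1/2)}$ for Weibull batches of index $\beta$, and grows like $\sqrt N$ for geometric batches.
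\end{abstract}

\section{Introduction}

Algorithms for M/G/1-type Markov chains \cite{Neuts} can store only finitely many blocks. The upward jumps of the level are therefore capped at some $N$, which is called the \emph{level-increment (LI) truncation approximation}. To choose $N$, one needs to know how far the resulting stationary distribution $\pi^{(N)}$ is from the true one, $\pi$.

Ouchi and Masuyama \cite{OM1} began the study of this error for chains with finitely many phases. They showed that the relative error at a fixed level is asymptotically the mean increment lost by truncation, divided by the absolute value of the drift. They assumed that the integrated tail of the increments is long-tailed, and they asked for a corresponding formula in total variation. In \cite{OM2} they proved the level-wise formula for a class of light tails and an aperiodic $G$-matrix. That the total-variation error has the same order as the level-wise error is stated in \cite{OM3} for a class of heavy tails, and is suggested in \cite[Section~3]{OM2} for light tails. Related formulas for finite-level chains are in \cite{MKK}.

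These results describe a single queue. A network with batch arrivals is also of M/G/1 type, with the entry queue as the level and the other queues as part of the phase. However, the phase space is infinite. Moreover, if the entry server overloads another station when it works without pause, the phase process has no stationary distribution, and the drift in the above formulas is not defined. Stationary tails of related networks have been studied \cite{BFL,KM}, but we know of no asymptotic formula for the truncation error.

The main contribution of this paper is two such formulas for Markov-modulated Jackson networks with any number of stations and one batch stream.
\begin{itemize}
\item Theorem~\ref{th:state} gives the error at each state, for every stable network and every unbounded batch size with finite mean. The reciprocal of the drift is replaced by the time the network needs to drain one unit of fluid.
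\item Theorem~\ref{th:tv} treats total variation under a generic nondegeneracy assumption. When a large batch overloads another station, it gives the exact asymptotics for every batch size with finite variance or a regularly varying tail. The formula has a term with no counterpart for one queue. This term can exceed the state-wise error by a factor of order $\sqrt N$, and no larger factor is possible.
\end{itemize}
The constants are computed from the model parameters and do not involve $\pi$.

The new term has a geometric origin. A batch of size $n$ sends the network along a broken line scaled by $n$, with fluctuations of order $\sqrt n$ when the variance is finite. For one queue, the line of size $N$ is contained in the line of size $n>N$, so the two occupation measures largely cancel. In a network, the early segments of the two lines are parallel but distinct. The cancellation then depends on how $n-N$ compares with $\sqrt N$.

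Our starting point is the difference formula of \cite{MKK,OM1}. We also use the fluid analysis and the reduction to bottleneck stations of Chen and Mandelbaum \cite{CM} (see \cite{Popov} for a recent use), induced chains \cite{FMM}, and the second-class particle coupling. Lemma~\ref{lem:smooth} adapts coupling by change of measure \cite{ATW}; bounds of the same order are known for nonnegatively curved chains \cite{MS}. A threshold at Weibull index $1/2$ also occurs in tail asymptotics \cite{AKS}.

Section~\ref{sec:model} describes the network and its fluid path, and Section~\ref{sec:LI} defines the truncation. Section~\ref{sec:conv} gives a difference formula and a general error bound. Section~\ref{sec:main} presents the main theorems, and Section~\ref{sec:end} discusses what remains open. The longer proofs are in the appendices.

\section{Markov-modulated Jackson Networks}\label{sec:model}

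This section fixes the notation, defines the model, and describes how a large batch drains.

\subsection{Notation and conventions}

Vectors are rows unless stated otherwise. We write $e_1,\dots,e_d$ for the unit vectors, $e_0=0$, $|x|=\sum_i|x_i|$, and $x_S=(x_i)_{i\in S}$. The unit mass at $z$ is $\one_z$, and $\cN(\cdot,\cdot)$ is the normal law with given mean and covariance. The total variation norm $\|\cdot\|$ is normalized so that mutually singular probability measures are at distance $2$. For measures, $o(\cdot)$ refers to this norm. The letter $C$ denotes a finite positive constant that may change from line to line.

\subsection{Definition and basic assumptions}

There are $d$ single-server stations. The environment $J(t)$ is a finite irreducible Markov chain with generator $Q$. While $J=j$, the following events occur.
\begin{itemize}
\item Batches arrive at station $1$ at rate $\lambda(j)\ge0$. Their sizes are independent copies of a positive integer random variable $\xi$.
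\item Single customers arrive at station $i$ at rate $\alpha_i(j)\ge0$.
\item Station $i$, if nonempty, completes services at rate $\mu_i(j)>0$. The served customer goes to station $k$ with probability $r_{ik}$, or leaves with probability $r_{i0}=1-\sum_{k=1}^dr_{ik}$.
\end{itemize}
Let $X(t)\in\ZZ_+^d$ be the vector of queue lengths. The chain $Z=(X,J)$ has generator $L$ and semigroup $P_t$. We write $z=(x,j)$ and $z+e_i=(x+e_i,j)$. With $x_1$ as the level, $L$ is an M/G/1-type generator.

The symbols $\lambda,\alpha,\mu$ without an argument denote stationary averages over the environment. Put $R=(r_{ik})_{1\le i,k\le d}$ and
\[
V=(I-R)^{-1},\quad
\rho_i=\frac{((\alpha+\lambda\EE[\xi]e_1)V)_i}{\mu_i},\quad
\theta=\alpha+\lambda\EE[\xi]e_1-\mu(I-R).
\]
Define $\theta(j)$ in the same way from the rates in environment $j$. Note that $(\theta V)_i=-\mu_i(1-\rho_i)$. The next assumption is in force throughout.

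\begin{ASSU}\label{as:basic}
(i) The spectral radius of $R$ is less than one; (ii) $\lambda>0$, $\EE[\xi]<\infty$, and $\ol B(n):=\PP(\xi>n)>0$ for all $n$; and (iii) $0<\rho_i<1$ for all $i$.
\end{ASSU}

We build $Z$ from arrival and service clocks which, given $J$, are independent Poisson processes, marked with batch sizes and destinations. A service ring at an empty station has no effect. Networks driven by the same clocks preserve the componentwise order of their queue lengths.

\subsection{The fluid path of a large batch}

We use the reflection theorem (\cite{HR}, \cite[Theorem~7.2]{CY}). For each c\`adl\`ag input $f$ with $f(0)\ge0$, there is a unique pair $(q,\ell)$ with $q=f+\ell(I-R)\ge0$ such that each $\ell_i$ starts from $0$, is nondecreasing, and increases only when $q_i=0$. The map $f\mapsto(q,\ell)$ is Lipschitz in the supremum norm on $[0,t]$, uniformly in $t$.

From now on, $(q,\ell)$ is the pair for the input $e_1+t\theta$. Let
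\[
T=\max_i\frac{V_{1i}}{\mu_i(1-\rho_i)},\qquad
t_i=\sup\{t:\ell_i(t)=0\},\qquad
T_0=\max\bigl(\{0\}\cup\{t_i:t_i<T\}\bigr).
\]
A station that attains the maximum in $T$ is a \emph{bottleneck}. The points $t_i$ cut $(0,T)$ into open intervals, which we call \emph{stages}. The last stage is $(T_0,T)$. On each stage the set $S=\{i:t_i>t\}$ is constant. Let $U$ be the $d\times|S|$ matrix whose $(k,i)$ entry is the probability that a route started at $k$ first meets $S$ at $i$, counting the starting point. Put
\[
u=e_1U,\qquad v=\theta U.
\]
The objects $S,U,u,v$ depend on the stage.

\begin{LEM}\label{lem:fluid}
\textup{(i)} For $x\ge0$, the path with input $x+t\theta$ is at $0$ if and only if $t\ge\max_i(xV)_i/\{\mu_i(1-\rho_i)\}$. In particular, $q(t)=0$ if and only if $t\ge T$.

\textup{(ii)} We have $\ell_i(t)\le\mu_i(1-\rho_i)t$. Also $t_i\le T$, with equality exactly for the bottlenecks.

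\textup{(iii)} On each stage, $q_S(t)=u+tv$, $q_{S^c}(t)=0$, and $\ell_i'(t)>0$ for $i\notin S$.

\textup{(iv)} The function $q_i$ is concave on $[0,t_i]$. It is therefore either positive or identically zero on $(0,t_i)$.
\end{LEM}

\begin{proof}
The set $\{y\ge0:x+t\theta+y(I-R)\ge0\}$ contains $-t\theta V$, is closed, and is stable under componentwise minima. It thus has a least element $\ell(t)$. By minimality, the $i$-th constraint is tight when $\ell_i(t)>0$. Convex combinations preserve feasibility, so $\ell$ is convex. Since $0\le\ell(t)\le-t\theta V$, it is continuous and nondecreasing. Hence it solves the reflection problem.

Every feasible $y$ satisfies $y\ge-(x+t\theta)V$. So the path is at $0$ exactly when $-(x+t\theta)V\ge0$, and then $\ell(t)$ equals this vector. This proves (i) and (ii).

On a stage, $\ell_S=0$ and $\ell_{S^c}>0$, so $q_{S^c}=0$. The rows of $(I-R)U$ outside $S$ vanish, and thus $q_S=qU=u+tv$. It follows that $\ell$ is affine on the stage, and convexity gives $\ell'_{S^c}>0$. Finally, $q_i=(e_1+t\theta)_i-\sum_k\ell_kr_{ki}$ on $[0,t_i]$, which proves (iv).
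\end{proof}

The network itself solves a reflection problem:
\begin{equation}\label{eq:rep}
X(t)=X(0)+t\theta+W(t)+Y(t)(I-R),\qquad
Y_i(t)=\int_0^t\mu_i(J(s))\one\{X_i(s)=0\}\,ds.
\end{equation}
Here $W(t)$ is the sum of the compensated arrivals, the compensated services, and $\int_0^t\{\theta(J(s))-\theta\}ds$. Let $W^*(t)=\sup_{s\le t}|W(s)|$. Uniformly in the initial state, for each $\ep>0$,
\begin{equation}\label{eq:lln}
\EE[W^*(t)]=o(t),\qquad \PP\Bigl(\sup_{s\ge t}W^*(s)/s>\ep\Bigr)\to0\qquad(t\to\infty).
\end{equation}
Indeed, the first and third parts of $W$ do not depend on $X(0)$, and they obey the law of large numbers almost surely and in mean. The second part has bounded jumps and rates, so Doob's inequality on dyadic intervals applies. The Lipschitz property also gives
\begin{equation}\label{eq:lip}
|X(s)-nq(s/n)|+|Y(s)-n\ell(s/n)|\le C\{|X(0)-ne_1|+W^*(s)\}.
\end{equation}

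\section{The LI Truncation Approximation}\label{sec:LI}

In this model, LI truncation at $N\ge1$ replaces $\xi$ by $\xi\wedge N$. We mark the resulting objects with the superscript $(N)$.

\begin{PROP}\label{pr:rec}
The generators $L$ and $L^{(N)}$ are irreducible and positive recurrent. Denote their stationary distributions by $\pi$ and $\pi^{(N)}$. The family $\{\pi^{(N)}\}$ is tight.
\end{PROP}

\begin{proof}
Customers can reach every station and can leave from every station, which gives irreducibility. By Lemma~\ref{lem:fluid}(i), there is a $T^*$ such that the fluid path from any $x$ is at $0$ at time $T^*|x|$. The Lipschitz property and \eqref{eq:lln} give $\EE_z|X(T^*|x|)|=o(|x|)$. This is the fluid criterion for positive recurrence (\cite[Theorem~3.1]{Dai}, \cite[Chapters~8--9]{Robert}). With common clocks we have $X^{(N)}\le X$, which proves the remaining claims.
\end{proof}

Two quantities describe what the truncation removes. The first is the \emph{overshoot} $\Delta_N$, which has the law of $\xi-N$ given $\xi>N$. The second is
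\begin{equation}\label{eq:delta}
\delta_N:=\lambda T\,\ol B(N)\EE[\Delta_N]
=\lambda T\,\EE[(\xi-N)^+]
=\max_i\frac{\rho_i-\rho_i^{(N)}}{1-\rho_i}.
\end{equation}

\section{Convergence of the LI Truncation Approximation}\label{sec:conv}

We now express $\pi-\pi^{(N)}$ through a solution of the Poisson equation, as in \cite{OM1}. We then bound the increments of that solution.

Fix a state $z_0=(0,j_0)$, and let $\tau=\inf\{t\ge0:Z(t)=z_0\}$. Define
\[
h(z)=\EE_z[\tau],\qquad g_z=\EE_z\int_0^\tau\one_{Z(s)}\,ds,\qquad H_z=g_z-h(z)\pi .
\]
Let $\nu_N(x,j)=\pi^{(N)}(x,j)\lambda(j)/\lambda$ be the law seen by a batch in the truncated network. This family is also tight. Put
\[
D_{N,m}=\sum_z\nu_N(z)\{H_{z+(N+m)e_1}-H_{z+Ne_1}\}.
\]

\begin{LEM}\label{lem:diff}
\textup{(i)} We have $|h(x,j)-h(x',j')|\le C(1+|x-x'|)$ and $|x|\le Ch(x,j)$. In particular, $\|H_z\|\le C(1+|x|)$.

\textup{(ii)} For every stopping time $\sigma$ with finite mean,
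\begin{equation}\label{eq:dynkin}
H_z=\EE_z\int_0^\sigma(\one_{Z(s)}-\pi)\,ds+\EE_z[H_{Z(\sigma)}].
\end{equation}

\textup{(iii)} We have $\sum_z\nu_N(z)|x|=o(N)$ and, for all large $N$,
\begin{equation}\label{eq:diff}
\pi-\pi^{(N)}=\lambda\ol B(N)\,\EE[D_{N,\Delta_N}].
\end{equation}
\end{LEM}

\begin{LEM}\label{lem:smooth}
For all states $z$, stations $i$, times $t>0$ and sets of states $A$,
\begin{align}
\sum_{z'\in A}|P_t(z+e_i,z')-P_t(z,z')|
&\le \frac C{\sqrt t}\{P_t(z+e_i,A)+P_t(z,A)\}^{1/2},\label{eq:grad}\\
\|H_{z+e_i}-H_z\|&\le C\sqrt{1+|x|}.\label{eq:sqrt}
\end{align}
\end{LEM}

\begin{proof}[Proofs] See Appendix~\ref{ap:A}. \end{proof}

These lemmas give a bound that needs only Assumption~\ref{as:basic}. Let
\[
w_N(m)=\min(m\sqrt N,\,N+m).
\]

\begin{THM}\label{th:bound}
For all large $N$, $\|\pi^{(N)}-\pi\|\le C\,\ol B(N)\,\EE[w_N(\Delta_N)]$. In particular, the error tends to zero and is $O(\sqrt N\delta_N)$.
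\end{THM}

\begin{proof}
Lemma~\ref{lem:diff} and \eqref{eq:sqrt} yield
\begin{equation}\label{eq:Dbound}
\|D_{N,m}\|\le C\min(m\sqrt{N+m},N+m)\le Cw_N(m).
\end{equation}
Insert this in \eqref{eq:diff}. The two terms in $w_N$ give the bounds $C\sqrt N\delta_N$ and $C\,\EE[\xi;\xi>N]$.
\end{proof}

\section{Convergence Formulas for the LI Truncation Approximation}\label{sec:main}

This section presents the state-wise formula and then the total-variation formula.

\begin{THM}\label{th:state}
If Assumption~\ref{as:basic} holds, then, for every state $z$,
\begin{equation}\label{eq:state}
\lim_{N\to\infty}\frac{\pi^{(N)}(z)-\pi(z)}{\delta_N}=\pi(z).
\end{equation}
\end{THM}

\begin{proof} See Appendix~\ref{ap:C}. \end{proof}

For $d=1$ we have $T=1/(-\theta)$, and \eqref{eq:state} takes the form found in \cite{OM1,OM2}. In a network, \eqref{eq:delta} shows that the effects of the stations combine through a maximum rather than a sum.

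Since $\pi^{(N)}-\pi$ has total mass zero, its norm is twice the mass of its positive part. Fatou's lemma and \eqref{eq:state} therefore give
\begin{equation}\label{eq:lower}
\liminf_{N\to\infty}\|\pi^{(N)}-\pi\|/\delta_N\ge2 .
\end{equation}

\begin{REM}
For finitely many phases and the same norm, \cite[Theorem~3.5]{OM3} states a limit that corresponds to $1$ in place of $2$. The argument above applies there too, so the level-wise formula of \cite{OM1} forces a limit of at least $2$. We do not use the theorem of \cite{OM3}.
\end{REM}

Call station $i$ \emph{critical} if $t_i>0$ and $q_i\equiv0$.

\begin{ASSU}\label{as:nd}
There is exactly one bottleneck, denoted by $b$, and no station is critical.
\end{ASSU}

With the other parameters fixed, this assumption can fail only for $\mu$ in a finite union of hyperplanes. Indeed, a tie in $T$ is a nontrivial affine equation in $\mu$, and so is the condition $v_i=0$ satisfied by a critical station.

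Under Assumption~\ref{as:nd}, $T_0>0$ if and only if $q_i\not\equiv0$ for some $i\ne1$. This is what we mean by saying that a large batch \emph{overloads another station}. On a stage before $T_0$, all entries of $u+tv$ are positive. At its right end one entry vanishes, but entry $b$ does not. Hence $u$ and $v$ are linearly independent on such a stage.

Suppose that $\EE[\xi^2]<\infty$. Let $\Lambda_J=\lim_{t\to\infty}t^{-1}\operatorname{Cov}\int_0^t\theta(J(s))ds$, and put
\[
\Lambda(t)=t\{\operatorname{diag}(\alpha)+\lambda\EE[\xi^2]e_1^\top e_1+\Lambda_J\}
+\sum_{i=1}^d\{\mu_it-\ell_i(t)\}\sum_{k=0}^dr_{ik}(e_k-e_i)^\top(e_k-e_i).
\]
On each stage let $\Sigma(t)=U^\top\Lambda(t)U$. Since $\mu_it-\ell_i(t)\ge\mu_i\rho_it$ and every route ends at $0$, we have $C^{-1}tI\le\Sigma(t)\le CtI$. On the stages before $T_0$, define
\begin{align}
\varsigma(t)^2&=\min\{a^\top\Sigma(t)a:\ a\text{ a column vector},\ ua=1,\ va=0\},\label{eq:varsigma}\\
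\psi_N(t)&=\bigl\|\EE[\cN(\Delta_N/\sqrt N,\varsigma(t)^2)]-\cN(0,\varsigma(t)^2)\bigr\|.\notag
\end{align}
Note that $C^{-1}t\le\varsigma(t)^2\le Ct$. One may read $N\varsigma(t)^2$ as the variance of the best linear estimate of the batch size from the current queue lengths, when the elapsed time is unknown.

\begin{THM}\label{th:tv}
Suppose that Assumptions~\ref{as:basic} and \ref{as:nd} hold.

\textup{(i)} If $T_0=0$, then $\|\pi^{(N)}-\pi\|\asymp\delta_N$. If in addition $\EE[\Delta_N]\to\infty$, then $\|\pi^{(N)}-\pi\|\sim2\delta_N$.

\textup{(ii)} If $T_0>0$ and $\EE[\xi^2]<\infty$, then
\begin{equation}\label{eq:tv}
\|\pi^{(N)}-\pi\|\sim2\delta_N+\lambda N\ol B(N)\int_0^{T_0}\psi_N(t)\,dt,
\end{equation}
and both sides are of order $\ol B(N)\EE[w_N(\Delta_N)]$.

\textup{(iii)} If $T_0>0$ and $\lim_{\ep\downarrow0}\limsup_{N\to\infty}\PP(\Delta_N\le\ep N)=0$, then, even if the variance is infinite,
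\begin{equation}\label{eq:heavy}
\|\pi^{(N)}-\pi\|\sim2\delta_N+2\lambda T_0N\ol B(N).
\end{equation}
\end{THM}

\begin{proof} See Appendix~\ref{ap:D}. \end{proof}

The extra condition in (i) says that the integrated tail of $\xi$ is long-tailed, as in \cite{OM1}. The condition in (iii) holds for regularly varying tails. Part (ii) needs no regularity of the tail. It simplifies when the overshoot is much smaller or much larger than $\sqrt N$.

\begin{COR}\label{cor}
Suppose that the conditions of Theorem~\ref{th:tv}\textup{(ii)} hold, and let $G$ be standard normal.

\textup{(i)} If $\EE[\Delta_N;\Delta_N>\ep\sqrt N]=o(\EE[\Delta_N])$ for every $\ep>0$, then
\[
\|\pi^{(N)}-\pi\|\sim\kappa\sqrt N\,\delta_N,\qquad
\kappa=\frac{\EE|G|}{T}\int_0^{T_0}\frac{dt}{\varsigma(t)}.
\]

\textup{(ii)} If $\Delta_N/\sqrt N\to\infty$ in probability, then \eqref{eq:heavy} holds.
\end{COR}

\begin{proof}
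The map $c\mapsto\cN(c,\varsigma^2)$ is differentiable in norm, and its derivative has norm $\EE|G|/\varsigma$. In case (i), $\sqrt N\psi_N(t)/\EE[\Delta_N]$ is therefore at most $\EE|G|/\varsigma(t)$ and converges to it. In case (ii), $\psi_N(t)\to2$. Apply dominated convergence in \eqref{eq:tv}.
\end{proof}

\begin{EXA}[Standard tails]
Let Assumption~\ref{as:nd} hold, with $T_0>0$. If $\ol B(n)=\exp(-n^\beta)$ with $\beta<1$, then $\beta N^{\beta-1}\Delta_N$ converges in law to a unit exponential variable, and its mean tends to $1$. If $\beta\ge1$ or $\xi$ is geometric, then $\Delta_N$ has bounded second moment. If $\ol B$ is regularly varying of index $-\gamma<-1$, then $\EE[\Delta_N]\sim N/(\gamma-1)$. We obtain the following table.
\[
\begin{array}{l|l}
\text{batch size}&\text{asymptotics of }\|\pi^{(N)}-\pi\|/\delta_N\\ \hline
\text{regularly varying}&2+2(\gamma-1)T_0/T\\
\text{Weibull, }\beta<1/2&2\beta(T_0/T)N^\beta\\
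\text{Weibull, }\beta>1/2\text{, or geometric}&\kappa\sqrt N
\end{array}
\]
For $\beta=1/2$, $\psi_N(t)$ has a limit in $(0,2)$, and the ratio is again of order $\sqrt N$.
\end{EXA}

\begin{EXA}[Two stations in series]
Take a constant environment, $\alpha=0$, $r_{12}=r_{20}=1$, and $\ol\lambda:=\lambda\EE[\xi]<\mu_2<\mu_1$. Then $T_0=1/(\mu_1-\ol\lambda)$, $T=1/(\mu_2-\ol\lambda)$, and
\[
\varsigma(t)^2=t\{\lambda\EE[\xi^2]+\mu_1(r-1)^2+\mu_2r^2\},\qquad r=\frac{\mu_1-\ol\lambda}{\mu_1-\mu_2}.
\]
Exchanging the two servers leaves $\delta_N$ unchanged but makes $T_0=0$. For geometric batches, it reduces the total-variation error by a factor of order $\sqrt N$.
\end{EXA}

\section{Concluding Remarks}\label{sec:end}

For the networks considered here, the truncation parameter needed for individual probabilities can be read off, asymptotically, from the loads. The same rule can underestimate the error of the whole distribution by an unbounded factor. Under its assumptions, Theorem~\ref{th:tv} supplies the correction.

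Some cases remain open. Without Assumption~\ref{as:nd}, we have only the bounds \eqref{eq:lower} and Theorem~\ref{th:bound} in total variation. The same is true when $T_0>0$ and the batch size satisfies neither (ii) nor (iii) of Theorem~\ref{th:tv}. When $T_0=0$ and $\EE[\Delta_N]$ does not diverge, we have the order but not the constant. Finally, our formulas are asymptotic. A computable constant in Theorem~\ref{th:bound} would give a guarantee for finite $N$.

\appendix

\section{Proofs of Lemmas~\ref{lem:diff} and \ref{lem:smooth}}\label{ap:A}

We repeatedly use an \emph{extra customer}. It starts at station $i$ and has its own route, drawn from $R$ independently of $Z$. It takes its next step whenever the service clock of its station rings and $X$ has no customer there. Let $K(t)$ be its position, with $K(t)=0$ after it leaves. If $Z$ starts from $z$, then $Z'=Z+e_K$ is a copy of the network started from $z+e_i$.

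\subsection{Proof of Lemma~\ref{lem:diff}}

(i) Let $\sigma_0$ be the first time at which $X=0$. Neither $Z$ nor $Z'$ visits $z_0$ before $\sigma_0$, and at $\sigma_0$ each holds at most one customer. Hence $|h(z+e_i)-h(z)|\le C$. Since $Lh=-1$ off $z_0$, it follows that $Qh(x,\cdot)$ is bounded in $x$. As $Q$ is irreducible, $h(x,j)-h(x,j')$ is bounded too. Finally, at least $|x|$ service rings occur by time $\tau$, so $|x|\le Ch(z)$.

(ii) First-step analysis gives $(LH)_z=\pi-\one_z$ for $z\ne z_0$. The same holds at $z_0$ by the cycle formula $\one_{z_0}+\sum_zL(z_0,z)g_z=\pi/\pi(z_0)$. Dynkin's formula now gives \eqref{eq:dynkin}. It applies because $\sup_{s\le\sigma}|X(s)|$ is at most $|x|$ plus the number of customers arriving by $\sigma$, which is integrable.

(iii) By (i), $L^{(N)}h\le-1+C\,\EE[(\xi-N)^+]\le-1/2$ off $z_0$ for large $N$. Thus, at every state,
\[
L^{(N)}h^2\le-h+C\,\EE[(\xi\wedge N)^2].
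\]
Apply Dynkin's formula on $[0,t]$, divide by $t$, and let $t\to\infty$. This gives $\pi^{(N)}h\le C\,\EE[(\xi\wedge N)^2]=o(N)$, which proves the first claim. It also justifies $\pi^{(N)}L^{(N)}H=0$ by Fubini's theorem. Therefore $\pi-\pi^{(N)}=\pi^{(N)}(L-L^{(N)})H$, which is \eqref{eq:diff}. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

Fix $t$. The length of the extra customer's route exceeds $k$ with probability at most $C\vartheta^k$, for some $\vartheta<1$. To prove \eqref{eq:grad}, give this customer an additional private service clock of rate
\[
\ep(s)=\frac{2}{(1-\vartheta)(t-s)},\qquad 0\le s<t .
\]
This does not affect $Z$. Counting only the private rings, we get
\begin{equation}\label{eq:alive}
\PP(K(s)\ne0)\le C\exp\Bigl\{-(1-\vartheta)\int_0^s\ep(r)\,dr\Bigr\}=C(1-s/t)^2 .
\end{equation}
Let $\eta_s$ be the law of $Z(s)+e_{K(s)}$, and let $f_k(s,z')$ be the conditional probability of $K(s)=k$ given that this state is $z'$. Then $\eta_s$ solves the forward equation of the network in which each service rate $\mu_k(j)$ is raised by $\ep(s)f_k(s,z')$. These rates are bounded on $[0,t']$ for $t'<t$. So $\eta_{t'}$ is the law at time $t'$ of that inhomogeneous chain, started from $z+e_i$.

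The relative entropy of two jump processes with rates $a$ and $a_0$ is the mean time integral of $a\log(a/a_0)-a+a_0$, summed over transitions. This expression is at most $(a-a_0)^2/a_0$. Passing to marginals does not increase relative entropy. Since $\sum_{k\ge1}f_k^2\le\sum_{k\ge1}f_k$, we obtain
\[
\operatorname{KL}\bigl(\eta_{t'}\,\big|\,P_{t'}(z+e_i,\cdot)\bigr)
\le C\int_0^{t}\ep(s)^2\,\PP(K(s)\ne0)\,ds\le\frac Ct .
\]
By \eqref{eq:alive}, $\eta_{t'}\to P_t(z,\cdot)$ as $t'\uparrow t$. Relative entropy dominates the squared Hellinger distance, so
\[
\sum_{z'}\Bigl(\sqrt{P_t(z+e_i,z')}-\sqrt{P_t(z,z')}\Bigr)^2\le C/t .
\]
The Cauchy--Schwarz inequality now gives \eqref{eq:grad}.

Remove the private clock. By \eqref{eq:dynkin},
\begin{equation}\label{eq:inc}
H_{z+e_i}-H_z=\int_0^t\{P_s(z+e_i,\cdot)-P_s(z,\cdot)\}\,ds+\EE[H_{Z'(t)}-H_{Z(t)}].
\end{equation}
The two chains agree from the time $\tau'$ at which $Z'$ hits $z_0$. Hence the last term has norm at most $C\,\EE[1+h(Z'(t));\tau'>t]\le C\,\EE[1+\tau';\tau'>t]$, which tends to $0$. By the Markov property at $s/2$ and \eqref{eq:grad}, the integrand has norm at most $Cs^{-1/2}\PP(\tau'>s/2)$. Thus $\|H_{z+e_i}-H_z\|\le C\,\EE\sqrt{\tau'}\le C\sqrt{h(z+e_i)}$, which proves \eqref{eq:sqrt}. \qed

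\section{The Network during a Stage}\label{ap:B}

Fix a stage, with set $S$. In the \emph{saturated chain} $\wt Z$, the stations in $S$ serve at every ring and their queue lengths range over $\ZZ$. Write $\wt L$ and $\wt P_t$ for its generator and semigroup. They commute with translations of $x_S$. With common clocks and a common initial state, $X_{S^c}\le\wt X_{S^c}$ at all times, and $Z=\wt Z$ until a station in $S$ is empty. Letting $x_S\to\infty$ in \eqref{eq:grad} gives
\begin{equation}\label{eq:satgrad}
\|\wt P_t(z+e_i,\cdot)-\wt P_t(z,\cdot)\|\le C/\sqrt t\qquad(1\le i\le d).
\end{equation}

The process $(\wt X_{S^c},J)$ is itself a network of our type, possibly without batches. We call it the \emph{subnetwork}. The identity $q'_{S^c}=0$ says that $(\mu-\ell')_{S^c}$ solves its traffic equations. Since $\ell'_{S^c}>0$, its loads are less than one. The proofs of Proposition~\ref{pr:rec} and Lemma~\ref{lem:diff}(i) apply to it. Thus it has a stationary law $\pi^S$, it hits $(0,j_0)$ in mean time at most $C(1+|x_{S^c}|)$, and $\EE|\wt X_{S^c}(t)|=o(t)$. Multiplying the analogue of \eqref{eq:rep} by $U$ gives
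\begin{equation}\label{eq:satdrift}
\wt X(t)U=\wt X(0)U+tv+\wt W(t)U,
\end{equation}
where $\wt W$ satisfies \eqref{eq:lln}.

\begin{LEM}\label{lem:stage}
Consider any sequence of initial laws, integers $n\to\infty$ and times $s$ such that $X(0)-ne_1$ is tight and $s/n$ tends to a point $t$ of the stage.

\textup{(i)} The vector $X_{S^c}(s)$ is tight.

\textup{(ii)} If $q_i(t)>0$, the last zero of $X_i$ in $[0,s]$ is tight (we take it to be $0$ if there is none).

\textup{(iii)} Start the extra customer at station $1$, and let $K^S$ be the first point of its route in $S\cup\{0\}$. Then $\PP(K(s)=K^S)\to1$.

\textup{(iv)} If $\EE[\xi^2]<\infty$ and no station is critical, then $(X_S(s)-nu-sv)/\sqrt n$ converges in law to $\cN(0,\Sigma(t))$.
\end{LEM}

Note that $K^S$ is independent of $Z$, and that $\PP(K^S=i)=u_i$ for $i\in S$.

\begin{proof}
(i) Take $t'<t$ in the stage. By \eqref{eq:lip}, $X_{S^c}(nt')=o_\PP(n)$. Start the dominating subnetwork at time $nt'$. With probability tending to one, it hits $(0,j_0)$ before time $s$. Started from that state, its laws at all times form a tight family. This proves (i). It also shows that $X_{S^c}$ vanishes at some time before $s$, with probability tending to one.

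(ii) By concavity, $nq_i(r/n)\ge\ep r$ for some $\ep>0$ and all $r\le s$, once $n$ is large. Hence $X_i(r)\ge\ep r-C\{|X(0)-ne_1|+W^*(r)\}$. Apply \eqref{eq:lln}.

(iii) The following statements hold with probability tending to one. For a small $\ep>0$ we have $X_1>0$ on $[0,\ep n]$, so the extra customer does not move before $\ep n$. If $u_i>0$, then $q_i(t)>0$ by Lemma~\ref{lem:fluid}(iii) and (iv), so $X_i>0$ on $[\ep n,s]$. The extra customer therefore does not go beyond $K^S$ by time $s$. By the proof of (i) applied to $Z'$, the vector $X'_{S^c}$ vanishes at some time before $s$. So the extra customer has reached $K^S$.

(iv) Multiply \eqref{eq:rep} by $U$. The terms with $Y_{S^c}$ vanish, and $Y_S(s)$ is tight by (ii). With (i), this gives
\[
X_S(s)=nu+sv+W(s)U+O_\PP(1).
\]
Solving the Poisson equation for $J$ writes $W$ as a martingale plus a bounded process. The arrival, service and environment parts of this martingale have no common jumps. The compensator of the number of moves from $i$ to $k$ is $r_{ik}\{\int_0^s\mu_i(J(r))dr-Y_i(s)\}$. By \eqref{eq:lip}, the predictable covariation at time $s$, divided by $n$, thus tends to $\Lambda(t)$ in probability. The Lindeberg condition holds because $\EE[\xi^2]<\infty$. These are the hypotheses of the martingale central limit theorem \cite[Section~VIII.3]{JS}, which proves (iv).
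\end{proof}

\section{Proof of Theorem~\ref{th:state}}\label{ap:C}

Fix a state $z_*$. Since $g_z(z_*)\le g_{z_*}(z_*)$, Lemma~\ref{lem:diff}(i) shows that $(H_{z+e_1}-H_z)(z_*)$ is bounded in $z$. We prove that, for each fixed $z$,
\begin{equation}\label{eq:black}
\lim_{n\to\infty}(H_{z+(n+1)e_1}-H_{z+ne_1})(z_*)=-T\pi(z_*).
\end{equation}
By tightness of $\{\nu_N\}$, this implies $D_{N,m}(z_*)/m\to-T\pi(z_*)$ uniformly in $m\ge1$. The theorem then follows from \eqref{eq:diff}.

\smallskip\noindent\emph{Step 1: the contribution of $g$.}
For fixed $t$, the probability of visiting $z_0$ or $z_*$ by time $t$ tends to $0$ as $|x|\to\infty$. Hence $g_z(z_*)-\EE_z[g_{Z(t)}(z_*)]\to0$. By \eqref{eq:grad},
\[
\limsup_{|x|\to\infty}|g_{z+e_1}(z_*)-g_z(z_*)|\le Cg_{z_*}(z_*)/\sqrt t .
\]
As $t$ is arbitrary, it remains to show that $h(z+(n+1)e_1)-h(z+ne_1)\to T$.

\smallskip\noindent\emph{Step 2: increments of $h$ when all bottleneck queues are long.}
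Consider the last stage, for which $u+Tv=0$. Define the bounded function
\[
\chi(z)=\sum_{i\in S}u_i\{h(z+e_i)-h(z)\}.
\]
We claim that $\chi(z^n)\to T$ whenever $\min_{i\in S}x^n_i\to\infty$ and $x^n_{S^c}$ is bounded.

By Lemma~\ref{lem:diff}(i), every subsequence has a further one along which $h(x^n_S+x_S,x_{S^c},j)-h(z^n)$ converges at every state of the saturated chain. The limit $\hat h$ has bounded increments, and $\wt L\hat h=-1$ by dominated convergence. For $i\in S$, the function $\hat h(\cdot+e_i)-\hat h$ is then bounded and $\wt L$-harmonic. By \eqref{eq:satgrad}, it does not depend on $x$. It is therefore $Q$-harmonic, and equals a constant $a_i$.

It follows that $\hat h(z)=xUa+O(1+|x_{S^c}|)$. Dynkin's formula gives $\EE[\hat h(\wt Z(t))]=\hat h(\wt Z(0))-t$. Divide by $t$, and use \eqref{eq:satdrift} and $\EE|\wt X_{S^c}(t)|=o(t)$. We get $va=-1$, so $ua=T$. This proves the claim.

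\smallskip\noindent\emph{Step 3: transport along the fluid path.}
Start $Z$ from $z+ne_1$, with the extra customer at station $1$, and let $t\in(T_0,T)$. Up to the time $\sigma_0$ at which $X$ first vanishes, both $h(Z(s))+s$ and $h(Z'(s))+s$ are martingales. Their difference is bounded, and $\PP(\sigma_0\le nt)\to0$ by \eqref{eq:lip}. Lemma~\ref{lem:stage}(iii) thus gives
\begin{equation}\label{eq:transport}
h(z+(n+1)e_1)-h(z+ne_1)=\EE[\chi(Z(nt))]+o(1).
\end{equation}
For $i\in S$ we have $\ell_i(T)=0$, so $\EE[Y_i(nT)]=o(n)$. For fixed $k$, the probability of $X_i(1)=0$ is bounded away from zero over initial states with $x_i\le k$. Consequently $\int_0^T\PP(X_i(nt)\le k)\,dt\to0$. Together with Lemma~\ref{lem:stage}(i) and Step~2, this gives
\[
\int_{T_0}^T\EE|\chi(Z(nt))-T|\,dt\to0 .
\]
Averaging \eqref{eq:transport} over $t\in(T_0,T)$ and using bounded convergence proves \eqref{eq:black}. \qed

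\section{Proof of Theorem~\ref{th:tv}}\label{ap:D}

Assumption~\ref{as:nd} holds throughout this appendix. Statements that are uniform in $m$ are proved by considering arbitrary sequences $m=m_N$.

\subsection{The last stage, and the proof of part (i)}

For the last stage, $S=\{b\}$ and $v=-u/T<0$. We call the set of states $z_k=(ke_b,j_0)$ the \emph{axis}.

\begin{LEM}\label{lem:axis}
For all $z$ and $k\ge0$, $\|H_z-H_{z_k}\|\le C(1+|x-ke_b|)$.
\end{LEM}

\begin{proof}
We first bound $\|H_{z_{k+1}}-H_{z_k}\|$. Start the saturated chain on the axis, and observe it at those integer times at which it is on the axis. The cycles are i.i.d., with integrable duration and displacement. The mean displacement is negative by \eqref{eq:satdrift}. Displacement $-1$ has positive probability, because a customer can leave from $b$ without returning to $b$. Hence the starting point and the strict descending ladder points form an aperiodic renewal process. Its spacings, and the times needed to cover them, have finite means.

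Take two independent copies with the same starting point. Their common ladder points form a renewal process. Its renewal sequence is the square of the original one and has a positive limit, so its mean spacing is finite. Now condition on the first spacing of one copy being $1$. We see that independent copies started from $z_k$ and $z_{k+1}$ have their first common ladder point at an integrable distance below $k$.

Let $\sigma$ and $\sigma'$ be the times at which the two copies reach this point. Each is a stopping time for its own copy, given the other copy. By Wald's identity their means are finite, and they do not depend on $k$. Let $F$ be the total number of service rings and arriving customers in the two copies up to these times. Then $\EE[F]\le C$.

Drive two true networks with the same clocks. If $F<k$, station $b$ never empties, and their states at $\sigma$ and $\sigma'$ coincide. Otherwise these two states together hold at most $2k+1+F\le3F+1$ customers. By \eqref{eq:dynkin} and Lemma~\ref{lem:diff}(i),
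\[
\|H_{z_{k+1}}-H_{z_k}\|\le2\EE[\sigma+\sigma']+C\,\EE[1+F]\le C .
\]

For a general $z$, let $\sigma$ be the hitting time of the axis. Domination by the subnetwork gives $\EE[\sigma]\le C(1+|x|-x_b)$. Also $\EE|X_b(\sigma)-x_b|\le C\,\EE[\sigma]$. Then \eqref{eq:dynkin} gives $\|H_z-H_{z_k}\|\le2\EE[\sigma]+C\,\EE|X_b(\sigma)-k|$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tv}\textup{(i)}]
Here $b=1$ and $q(t)=(1-t/T)e_1$ on $[0,T]$. Start from $z_{k+m}$ and apply \eqref{eq:dynkin} at time $mT$. By \eqref{eq:lip} and Lemma~\ref{lem:axis},
\[
\|H_{z_{k+m}}-H_{z_k}\|\le2mT+C(1+\EE[W^*(mT)]).
\]
The subnetwork has bounded jumps, so the argument for Lemma~\ref{lem:diff}(iii) shows that $\pi^{\{1\}}$ has finite mean. By domination, $\sum_z\nu_N(z)(|x|-x_1)$ is bounded in $N$. Lemma~\ref{lem:axis} thus lets us replace $z+ne_1$ by $z_{x_1+n}$ in $D_{N,m}$, at a bounded cost. For every $\ep>0$ we obtain
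\[
\|D_{N,m}\|\le(2T+\ep)m+C_\ep .
\]
Combine this with \eqref{eq:diff}, \eqref{eq:lower} and $\Delta_N\ge1$.
\end{proof}

\subsection{Occupation measures, and the proof of part (iii)}

From now on $T_0>0$. Let $p_{N,m}(s)$ be the law of $Z(s)$ when $Z(0)=z+(N+m)e_1$ and $z$ has law $\nu_N$. Put
\[
M_{N,m}=\int_0^{NT_0}p_{N,m}(s)\,ds,\qquad M^+_{N,m}=\int_0^{NT_0+mT}p_{N,m}(s)\,ds .
\]
By \eqref{eq:grad}, $\|M_{N,m}-M_{N,0}\|\le Cw_N(m)$.

\begin{LEM}\label{lem:occ}
Fix $c_0>0$. As $N\to\infty$,
\begin{align}
D_{N,m}&=M^+_{N,m}-M_{N,0}-mT\pi+o(N+m)&&\text{uniformly in }m\ge1,\label{eq:large}\\
D_{N,m}&=M_{N,m}-M_{N,0}+o(m\sqrt N)&&\text{uniformly in }1\le m\le c_0\sqrt N.\label{eq:small}
\end{align}
\end{LEM}

\begin{proof}
Let $m\ge0$, $n=N+m$ and $s=NT_0+mT$. Then $s/n\in[T_0,T]$, and $u+Tv=0$ gives $nq(s/n)=Nq(T_0)$. This is a multiple of $e_b$ that does not depend on $m$. By \eqref{eq:lip} and Lemma~\ref{lem:diff}(iii), $\EE|X(s)-Nq(T_0)|=o(n)$. With $k=\lfloor Nq_b(T_0)\rfloor$, Lemma~\ref{lem:axis} and \eqref{eq:dynkin} give
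\[
\sum_z\nu_N(z)H_{z+ne_1}=M^+_{N,m}-(NT_0+mT)\pi+H_{z_k}+o(n).
\]
Subtracting the case $m=0$ proves \eqref{eq:large}.

Next let $0\le m\le c_0\sqrt N$ and $t\in(T_0,T)$. By \eqref{eq:inc} and \eqref{eq:grad},
\begin{multline*}
\|D_{N,m+1}-D_{N,m}-(M_{N,m+1}-M_{N,m})\|\\
\le C\sqrt N(\sqrt t-\sqrt{T_0})+\EE\|H_{Z'(Nt)}-H_{Z(Nt)}\|.
\end{multline*}
The random norm on the right is tight, by Lemmas~\ref{lem:axis} and \ref{lem:stage}(i). Its second moment is $O(N)$ by \eqref{eq:sqrt}. Its mean is therefore $o(\sqrt N)$. Letting $t\downarrow T_0$ and summing over $m$ proves \eqref{eq:small}.
\end{proof}

For each stage before $T_0$, fix a column $a^S$ with $ua^S=1$ and $va^S=0$. Given a width $\varrho_N$, define
\[
A_N^S=\bigl\{z:\{i:x_i>\sqrt N\}=S,\ |x_Sa^S-N|\le\varrho_N/2\bigr\},\qquad
A_N^0=\{z:|x|\le\sqrt N\}.
\]
These sets are pairwise disjoint, and $\pi(A_N^0)\to1$. Let $A_N$ be the union of the $A_N^S$.

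\begin{LEM}\label{lem:sep}
Suppose either that $\varrho_N=\ep N$ for a fixed $\ep>0$, or that $\EE[\xi^2]<\infty$ and $\varrho_N/\sqrt N\to\infty$. Then $M_{N,0}(A_N^c)=o(N)$, and $M^+_{N,m}(A_N\cup A_N^0)=o(N+m)$ uniformly in $m>\varrho_N$.
\end{LEM}

\begin{proof}
Let $n=N+m$, and let $t$ lie in a stage with set $S$. By \eqref{eq:lip} and Lemma~\ref{lem:stage}(i), $\{i:X_i(nt)>\sqrt N\}=S$ with probability tending to one. This excludes $A_N^0$, and it excludes $A_N$ if $t>T_0$. If $t<T_0$, then $X_S(nt)a^S-n$ is $o_\PP(n)$ by \eqref{eq:lip}. It is $O_\PP(\sqrt n)$ when the variance is finite, by Lemma~\ref{lem:stage}(iv). In either setting, it is $o_\PP(\varrho_N)$ for $m=0$ and $o_\PP(m)$ for $m>\varrho_N$. Integrate over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tv}\textup{(iii)}]
Take $\varrho_N=\ep N$ with $\ep<1$, and average \eqref{eq:large} over the event $\{\Delta_N>\ep N\}$. By Lemma~\ref{lem:sep}, the three resulting measures are carried by disjoint sets, up to $o(N+\EE[\Delta_N])$. Hence
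\[
\|\EE[D_{N,\Delta_N};\Delta_N>\ep N]\|=2\EE[NT_0+T\Delta_N;\Delta_N>\ep N]+o(N+\EE[\Delta_N]).
\]
Removing the restriction changes each side by at most $CN\,\PP(\Delta_N\le\ep N)$, by \eqref{eq:Dbound}. Let $N\to\infty$ and then $\ep\downarrow0$, and use \eqref{eq:diff}.
\end{proof}

\subsection{A local limit theorem for the effect of one customer}

From now on $\EE[\xi^2]<\infty$. Fix a stage before $T_0$, and write states as $(x_S,\zeta)$ with $\zeta=(x_{S^c},j)$. For a signed measure $\eta$, put
\[
[\eta]_t(y,\zeta)=N^{|S|/2}\,\eta\bigl(\lfloor N(u+tv)+\sqrt Ny\rfloor,\zeta\bigr),\qquad y\in\RR^S .
\]
The $L^1$ norm of $[\eta]_t$ equals $\|\eta\|$. Let $\phi_t$ be the density of $\cN(0,\Sigma(t))$.

\begin{LEM}\label{lem:llt}
If $t$ lies in the stage and $m/\sqrt N\to c\in[0,\infty)$, then, in $L^1$,
\begin{align*}
[p_{N,m}(Nt)]_t&\to\phi_t(y-cu)\,\pi^S(\zeta),\\
\sqrt N\,[p_{N,m+1}(Nt)-p_{N,m}(Nt)]_t&\to\partial_c\phi_t(y-cu)\,\pi^S(\zeta).
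\end{align*}
\end{LEM}

\begin{proof}
Let $\eta_N(s)$ denote either $p_{N,m}(s)$ or $\sqrt N\{p_{N,m+1}(s)-p_{N,m}(s)\}$. For $s$ of order $N$, \eqref{eq:grad} and Jensen's inequality give
\begin{equation}\label{eq:contig}
|\eta_N(s)|(A)\le C\{p_{N,m}(s)(A)+p_{N,m+1}(s)(A)\}^{1/2}\quad\text{for every set }A .
\end{equation}
So the norms are bounded. By Lemma~\ref{lem:stage}, $\zeta$ is tight under $|\eta_N(s)|$ whenever $s/N\to t$, and $y$ is tight under $|\eta_N(Nt)|$.

\emph{Saturation.} Fix $t'<t$ in the stage and $\ep>0$. Consider the set of states from which some station in $S$ empties within time $N(t-t')$ with probability more than $\ep$. By Lemma~\ref{lem:stage}(ii) and Markov's inequality, this set has vanishing probability under $p_{N,m}(Nt')$ and $p_{N,m+1}(Nt')$. As $\ep$ is arbitrary, \eqref{eq:contig} shows that, uniformly in $Nt'\le s\le Nt$,
\[
\eta_N(s)=\wt\eta_N(s)+o(1),\qquad \wt\eta_N(s):=\eta_N(Nt')\wt P_{s-Nt'} .
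\]
By \eqref{eq:satgrad}, when $s/N\to t$,
\begin{equation}\label{eq:shift}
\text{translating $x_S$ by $k\in\ZZ^S$ changes $\wt\eta_N(s)$ by at most $C|k|/\sqrt N$ in norm.}
\end{equation}

\emph{Factorization.} Let $r=N^{1/4}$ and write $\wt\eta_N(Nt)=\wt\eta_N(Nt-r)\wt P_r$. From any $\zeta$, the mean absolute displacement of $\wt X_S$ in time $r$ is at most $Cr$. Decompose this displacement into unit steps and use \eqref{eq:shift}. We find that suppressing the displacement changes $\wt\eta_N(Nt)$ by $O(r/\sqrt N)$. What remains is $\wt\eta_N(Nt-r)$ with only $\zeta$ evolved for time $r$. By tightness of $\zeta$ and ergodicity of the subnetwork, this is within $o(1)$ of a product measure with second factor $\pi^S$. Thus
\[
\eta_N(Nt)=\ol\eta_N\otimes\pi^S+o(1),
\]
where $\ol\eta_N$ is the $x_S$-marginal of $\wt\eta_N(Nt)$.

\emph{Identification.} The rescaled densities of $\ol\eta_N$ are bounded and tight in $L^1(\RR^S)$. By \eqref{eq:shift}, they are equicontinuous under translation. They are therefore relatively compact, by the Kolmogorov--Riesz theorem. It suffices to find the limit against a test function $f\in C_c^\infty(\RR^S)$.

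Let $G_N=\{X_S(Nt)-N(u+tv)\}/\sqrt N$. By Lemma~\ref{lem:stage}(iv), $G_N$ converges in law to $\cN(cu,\Sigma(t))$, which settles the first case. In the second case, Taylor's formula and Lemma~\ref{lem:stage}(iii) give
\[
\sqrt N\,\EE\bigl[f\bigl(G_N+(e_{K(Nt)})_S/\sqrt N\bigr)-f(G_N)\bigr]
=\sum_{i\in S}u_i\,\EE[\partial_if(G_N)]+o(1).
\]
The right side tends to $\int f(y)\,\partial_c\phi_t(y-cu)\,dy$.
\end{proof}

Integration over time removes the coordinate along $v$, as the next lemma shows. For $f\in L^1(\RR^S)$, let $\|f\|_v$ be the norm of the image of the measure $f(y)dy$ in the quotient $\RR^S/\RR v$.

\begin{LEM}\label{lem:shear}
Uniformly for $F$ in compact subsets of $L^1(\RR\times\RR^S)$,
\[
\lim_{N\to\infty}\int\Bigl|\int F(t,y-\sqrt Ntv)\,dt\Bigr|\,dy=\int\|F(t,\cdot)\|_v\,dt .
\]
\end{LEM}

\begin{proof}
After a linear change of variables, $v=(1,0,\dots,0)$ and $y=(r,y')$. A substitution turns the left side into
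\[
\iint\Bigl|\int F(t-r/\sqrt N,r,y')\,dr\Bigr|\,dt\,dy' .
\]
The limit follows from continuity of translation in $L^1$. Both sides are $1$-Lipschitz in $F$, which gives the uniformity.
\end{proof}

\subsection{Proof of part (ii)}

Write $\Delta=\Delta_N$ and $\ol w=\EE[w_N(\Delta)]$. By \eqref{eq:diff}, we must compare $\|\EE[D_{N,\Delta}]\|$ with
\[
\Psi_N=2T\,\EE[\Delta]+N\int_0^{T_0}\psi_N(t)\,dt .
\]
Evaluating the two measures in $\psi_N(t)$ on $(0,\infty)$ gives $\psi_N(t)\ge C^{-1}\EE[\min(\Delta/\sqrt N,1)]$. Hence $\Psi_N\ge\ol w/C$. In view of \eqref{eq:Dbound}, both claims follow from
\begin{equation}\label{eq:goal}
\|\EE[D_{N,\Delta}]\|=\Psi_N+o(\ol w).
\end{equation}

\noindent\emph{Step 1: splitting the overshoot.}
It suffices to prove \eqref{eq:goal} along subsequences on which the probability measures
\[
\omega_N(\cdot)=\EE[w_N(\Delta);\Delta/\sqrt N\in\cdot\,]/\ol w
\]
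converge weakly on $[0,\infty]$. Choose $c_N\to\infty$, with $c_N\le N^{1/4}$, so slowly that
\begin{equation}\label{eq:gap}
\lim_{c_0\to\infty}\limsup_{N\to\infty}\omega_N((c_0,c_N])=0 .
\end{equation}
Put $\varrho_N=c_N\sqrt N$ and $\cE=\{\Delta\le\varrho_N\}$. On $\cE^c$ we have $w_N(\Delta)=N+\Delta$ for large $N$, and we use \eqref{eq:large}. For $\Delta\le c_0\sqrt N$ we use \eqref{eq:small}. The range between them is negligible by \eqref{eq:gap}, since $D_{N,m}$ and $M_{N,m}-M_{N,0}$ are $O(w_N(m))$. Thus $\EE[D_{N,\Delta}]=I_1+I_2-I_3+o(\ol w)$, where
\[
I_1=\EE[M_{N,\Delta};\cE]-M_{N,0},\qquad
I_2=\EE[M^+_{N,\Delta};\cE^c],\qquad
I_3=T\,\EE[\Delta;\cE^c]\,\pi .
\]

\noindent\emph{Step 2: the contribution of one stage to $I_1$.}
This contribution is $I_1^S=\ol w\int\eta_{N,t}\,dt$, integrated over the stage, where
\[
\eta_{N,t}=\frac N{\ol w}\bigl\{\EE[p_{N,\Delta}(Nt)-p_{N,0}(Nt);\cE]-\PP(\cE^c)\,p_{N,0}(Nt)\bigr\}.
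\]
For $t$ in the stage, let
\[
F_N(t,y)=\frac N{\ol w}\bigl\{\EE[\phi_t(y-\Delta u/\sqrt N)-\phi_t(y);\cE]-\PP(\cE^c)\,\phi_t(y)\bigr\},
\]
and let $F_N=0$ for other $t$. Summing the second limit of Lemma~\ref{lem:llt} over $m$ gives
\[
[p_{N,m}(Nt)-p_{N,0}(Nt)]_t=\{\phi_t(y-mu/\sqrt N)-\phi_t(y)\}\pi^S(\zeta)+o(m/\sqrt N),
\]
uniformly in $1\le m\le c_0\sqrt N$. With the first limit and \eqref{eq:gap}, it follows that $[\eta_{N,t}]_t-F_N(t,\cdot)\pi^S\to0$ in $L^1$ for each $t$. Both terms have norm at most $Ct^{-1/2}$, by \eqref{eq:grad} and $\Sigma(t)\ge C^{-1}tI$. The convergence therefore also holds after integrating the norm over $t$.

The sequence $\{F_N\}$ is relatively compact in $L^1(\RR\times\RR^S)$. To see this, note that $c^{-1}\{\phi_t(y-cu)-\phi_t(y)\}$ depends continuously on $c\in[0,c_0]$ in this space, because $\nabla\phi_t$ is integrable over the stage. These functions and $\phi_t(y)$ thus form a compact set, whose closed absolutely convex hull is compact. The distance of $F_N$ from a fixed multiple of this hull is $O(\omega_N((c_0,c_N]))$. Now use \eqref{eq:gap}.

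Compactness has two consequences. First, most of the mass of $F_N$ has $y$ bounded and $t$ away from the ends of the stage. So $I_1^S$ is carried by $A_N^S$, up to $o(\ol w)$. Second, Lemma~\ref{lem:shear} applies, and gives
\[
\|I_1^S\|=\ol w\int\|F_N(t,\cdot)\|_v\,dt+o(\ol w).
\]

Let $a_t$ attain the minimum in \eqref{eq:varsigma}; it is bounded in $t$. As coordinates on $\RR^S/\RR v$, use $ya_t$ and the $ya'$, where $a'$ runs over a basis of $\{a':ua'=va'=0\}$. Minimality gives $a_t^\top\Sigma(t)a'=0$. Under $\cN(cu,\Sigma(t))$, the coordinate $ya_t$ therefore has law $\cN(c,\varsigma(t)^2)$. The other coordinates are independent of it, and their law does not depend on $c$. Hence
\[
\ol w\,\|F_N(t,\cdot)\|_v=N\|\Gamma_{N,t}\|,\qquad
\Gamma_{N,t}:=\EE[\cN(\Delta/\sqrt N,\varsigma(t)^2);\cE]-\cN(0,\varsigma(t)^2).
\]

\noindent\emph{Step 3: adding the pieces.}
Up to $o(\ol w)$, each $I_1^S$ is carried by $A_N^S$ and $I_3$ is carried by $A_N^0$. By Lemma~\ref{lem:sep}, $I_2$ is carried by the complement of all these sets. Their norms therefore add:
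\begin{equation}\label{eq:sum}
\|\EE[D_{N,\Delta}]\|=N\int_0^{T_0}\bigl\{\|\Gamma_{N,t}\|+\PP(\cE^c)\bigr\}\,dt+2T\,\EE[\Delta;\cE^c]+o(\ol w).
\end{equation}
By definition, $\psi_N(t)$ is the norm of the sum of $\Gamma_{N,t}$ and the positive measure $\EE[\cN(\Delta/\sqrt N,\varsigma(t)^2);\cE^c]$. The latter has mass $\PP(\cE^c)\le\ol w/N$, and all but a vanishing fraction of it lies in $(c_N/2,\infty)$. On the other hand, compactness of $\{F_N\}$ gives
\[
N\int_0^{T_0}|\Gamma_{N,t}|\bigl((c_N/2,\infty)\bigr)\,dt=o(\ol w).
\]
So the first term on the right of \eqref{eq:sum} equals $N\int_0^{T_0}\psi_N(t)dt+o(\ol w)$. Finally, $\Delta\le N^{-1/4}w_N(\Delta)$ on $\cE$, so $\EE[\Delta;\cE]=o(\ol w)$. This proves \eqref{eq:goal}. \qed

\end{document}
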